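\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\mathrm{poly}}
\newtheorem{defi}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}

\begin{document}

\title{Asymmetry, negative eigenvalues and the complexity\\ of affine equilibrium problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gradient, extragradient and splitting algorithms solve an equilibrium problem through strongly convex subprograms over its feasible set. For an affine problem whose matrix is monotone or symmetric, $O(\eps^{-2})$ subprograms give a point with residual $\eps$ on every compact convex set. We prove a converse. Let $A$ be any nonsymmetric matrix whose symmetric part has $\nu\ge 14$ negative eigenvalues. A deterministic algorithm that learns about the feasible set only through such subprograms needs $\Omega(\eps^{-(\nu/2-6)})$ of them in the worst case, whereas $O(\eps^{-(\nu+2)})$ suffice; the constants depend on $A$. If the asymmetry comes from one rank-one term, however small, the lower bound rises to $\Omega(\eps^{-(\nu-7)})$. For randomized algorithms we obtain half of these lower exponents. We apply the construction to a jointly constrained Cournot--Nash model with concave costs and strongly concave profits. When the price slope of a single firm differs from the others, computing a variational equilibrium to inverse polynomial accuracy needs exponentially many subprograms, and it is PPAD-hard for explicitly given linear constraints.
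\end{abstract}

\section{Introduction}

Let $\R^n$ carry the Euclidean inner product and norm. Given a nonempty compact convex set $C\subset\R^n$, a matrix $A\in\R^{n\times n}$ and a vector $q$, we study the affine equilibrium problem
\[
\text{Find } x\in C:\quad f(x,y):=\langle Ax+q,\,y-x\rangle\ge 0\quad\forall y\in C. \tag{$EP$}
\]
It is a basic case of the problem of Blum and Oettli \cite{BO}, and it describes the variational equilibria of concave quadratic games with joint constraints \cite{FP,Ro}. The usual algorithms for equilibrium problems, such as the gradient algorithm \cite{SS} and the extragradient algorithm \cite{Ko}, proceed by solving subprograms
\begin{equation}\label{sub}
\min\{\Phi(y): y\in C\},\qquad \Phi \text{ strongly convex}.
\end{equation}
The metric projection $P_C$ is one example. Muu, Duc and Le \cite{MDL} gave a splitting algorithm of this kind for monotone problems. They applied it to a jointly constrained Cournot--Nash model in which each firm may have its own price slope.

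Two classes of matrices are known to be easy for such algorithms, whatever the set $C$. If $A$ is monotone, the extragradient algorithm applies. If $A$ is symmetric, the gradient algorithm decreases a potential, which need not be convex. The matrix of the model in \cite{MDL} is a diagonal matrix plus a nonsymmetric term of rank one, and it may belong to neither class. This raises two questions. For which matrices can $(EP)$ be solved efficiently on every convex set? In particular, is it enough that $A$ be symmetric up to a small term of rank one?

For unrestricted operators, hardness is well understood. Hirsch, Papadimitriou and Vavasis \cite{HPV} proved exponential query bounds for Brouwer fixed points, and Chen and Teng \cite{CT} treated randomized algorithms. Bimatrix games are PPAD-hard \cite{CDT}, and so are min-max problems with joint constraints \cite{DSZ,BCCF}. In these results the operator is built to encode the hard instance. Low-rank perturbations have been studied on the monotone side, through bimatrix games of small rank \cite{AGMSS,Me}. The symmetric case has been shown to be hard at exponentially small accuracy \cite{FGHS}. Recent papers give algorithms under the Minty condition \cite{AFSZ} and for affine problems on a Euclidean ball \cite{APY}, as well as complexity thresholds for network Cournot models \cite{HM}. We know of no earlier lower bound that holds for each prescribed matrix, or that separates symmetric matrices from their rank-one perturbations.

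In this paper we show that the degree of asymmetry does not help: once $A$ is nonsymmetric, the number of subprograms is governed by the number $\nu$ of negative eigenvalues of $A+A^T$. The optimal deterministic exponent of $1/\eps$ lies between $\nu/2-6$ and $\nu+2$. When $A-A^T$ has rank two, it lies between $\nu-7$ and $\nu+2$. For instance, the exponent is at most $2$ for $-I$ and at least $n-7$ for $-I+\theta e_1e_2^T$, for every $\theta\in(0,1]$. Hence a family of matrices has a bounded exponent if and only if $\nu$ is bounded on its nonsymmetric members. For a Cournot--Nash model with concave costs and one deviating slope we also prove an exponential lower bound and PPAD-hardness, both at inverse polynomial accuracy.

The proof starts from the idea of \cite{HPV} of hiding the solution at the end of a long tube, with an extra direction for the background field as in Rubinstein \cite{Ru}. The field in such a tube has rotation in all the directions that the tube takes. Our main step is to generate all of it from \emph{one fixed planar rotation}, by a periodic clock that runs along the tube. What remains is a gradient, which we hide in the curvature of the boundary of $C$.

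Section \ref{s2} collects the auxiliary lemmas. Section \ref{s3} contains the construction and the complexity bounds. The Cournot--Nash model is treated in Section \ref{s4}, and Section \ref{s5} concludes.

\section{Preliminaries}\label{s2}

We write $\cN_C(x)$ for the normal cone of a closed convex set $C$ at $x$.

\begin{defi}
For $F:C\to\R^n$ and $x\in C$, the residual and the normal residual of $x$ are
\[
r(x):=\|x-P_C(x-F(x))\|,\qquad R(x;F,C):=\operatorname{dist}\big(0,F(x)+\cN_C(x)\big).
\]
\end{defi}

Both vanish exactly at the solutions of the variational inequality given by $F$ and $C$. The following facts are standard.

\begin{lem}\label{basic}
Let $F$ be $L$-Lipschitz on $C$, let $x,x'\in C$ and $\lambda>0$, and put $y=P_C(x-\lambda F(x))$, $x^+=P_C(x-\lambda F(y))$. Then
\begin{itemize}
\item[(i)] $r(x)\le R(x;F,C)$ and $R(y;F,C)\le (L+1/\lambda)\|x-y\|$;
\item[(ii)] $\langle F(x),x-x'\rangle\le(\|F(x)\|+\operatorname{diam}C)\,r(x)$;
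\item[(iii)] $\|x^+-x'\|^2\le\|x-x'\|^2-(1-\lambda^2L^2)\|x-y\|^2-2\lambda\langle F(y),y-x'\rangle$.
\end{itemize}
\end{lem}

\begin{proof}
The first claim holds because $P_C$ is nonexpansive and $x=P_C(x+v)$ for $v\in\cN_C(x)$. The second claim, and (ii) with $\lambda=1$, follow from $(x-y)/\lambda-F(x)\in\cN_C(y)$. The optimality conditions of the two projections bound $\|x^+-x'\|^2$ by
\[
\|x-x'\|^2-\|x-y\|^2-\|y-x^+\|^2+2\lambda\langle F(x)-F(y),x^+-y\rangle-2\lambda\langle F(y),y-x'\rangle,
\]
and Young's inequality gives (iii).
\end{proof}

Put $S=(A+A^T)/2$ and $W=(A-A^T)/2$. Let $\nu$ be the number of negative eigenvalues of $S$, counted with multiplicity, and let
\[
s:=\min\{\lfloor\nu/2\rfloor,\ \tfrac12\operatorname{rank}W\}.
\]
In every dimension, $J$ denotes the matrix $e_2e_1^T-e_1e_2^T$.

\begin{lem}\label{normal}
Let $W\ne0$, $\nu\ge3$ and $p=\nu-s$. For every sufficiently small $\omega>0$ there is an injective $B\in\R^{n\times p}$ with $B^TAB=-I+\omega J$.
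\end{lem}

\begin{proof}
The matrices $X\in\R^{n\times\nu}$ for which $X^TSX$ is negative definite form a nonempty open set, and $X\mapsto X^TWX$ is a nonzero polynomial map. So we can choose $X$ with $X^TSX=-I$ and $X^TWX\neq0$. After an orthogonal change of columns, $X^TWX$ consists of $2\times2$ blocks $\omega_1J,\dots,\omega_{s'}J$ and zeros, where $\omega_j>0$ and $1\le s'\le s$. Delete one column from each block except the first. The remaining $\nu-s'+1\ge3$ columns $b_1,b_2,\dots$ give the matrix $-I+\omega_1J$. For $0<\tau\le1$, replacing $b_2,b_3$ by the single column $\tau b_2+\sqrt{1-\tau^2}\,b_3$ turns $\omega_1$ into $\tau\omega_1$. Keep the first $p$ columns.
\end{proof}

Next we recall the combinatorial problem behind lower bounds for fixed points. Let $d\ge3$, $N\ge2$ and $V=\{0,\dots,N-1\}^d$.

\begin{defi}
A path system is a directed graph without loops in which all in-degrees and out-degrees are at most one, and the vertex $0$ has an outgoing arc but no incoming arc. An end is a vertex other than $0$ with exactly one incident arc. A grid path system is a path system on $V$ that has no cycle of length two and whose arcs join points at distance one. A query at a vertex returns the arcs incident to it.
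\end{defi}

The \emph{route} $[y,y']$ between two grid points is the shortest grid path that first moves coordinate $1$ from $y_1$ to $y_1'$, then moves coordinate $2$, and so on.

\begin{lem}\label{embed}
Let $d\ge2m+1$. Each path system $\Gamma_0$ on $\{0,\dots,N-1\}^m$ gives a grid path system $\Gamma$ whose ends are the points $(a,a,0)$, with $a$ an end of $\Gamma_0$. A query to $\Gamma$ can be answered with at most one query to $\Gamma_0$.
\end{lem}

\begin{proof}
Set the unused coordinates to zero. Replace each arc $a\to b$ by the routes
\[
(a,a,0)\to(a,b,0)\to(a,b,1)\to(b,b,1)\to(b,b,0).
\]
The points $(\cdot,b,1)$ are used only by the arc entering $b$. The points $(a,\cdot,0)$ are used only by the arc leaving $a$, except that the arc entering $a$ terminates at $(a,a,0)$. Both claims follow.
\end{proof}

Bounds of the next kind go back to \cite{HPV}, and sharper ones appear in \cite{CT}. We include short proofs of the versions that we need.

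\begin{lem}\label{query}
\begin{itemize}
\item[(i)] If $N\ge80$, every deterministic algorithm that queries an end of each grid path system makes more than $N^{d-2}/(16d^2)$ queries in the worst case.
\item[(ii)] A randomized algorithm that does so with probability at least $1/2$ makes more than $N^m/8$ queries, where $m=\lfloor(d-1)/2\rfloor$.
\end{itemize}
\end{lem}

\begin{proof}
(i) An adversary keeps a simple path from $0$ to a vertex $y$. Let $Z$ consist of the queried vertices and the vertices of the path other than $y$. The adversary maintains the property
\begin{equation}\label{inv}
[y,y']\cap Z=\emptyset\ \text{ for at least half of all } y'\in V,
\end{equation}
which implies $y\notin Z$. Initially $y=0$ and $Z=\emptyset$. When $v$ is queried, the adversary appends a route $[y,y']$ that avoids $Z$ and for which \eqref{inv} holds with $y'$ and $Z'=Z\cup\{v\}\cup([y,y']\setminus\{y'\})$. It then answers according to the new path. Later routes avoid $Z'$, so the answer remains true and $v$ is not an end.

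To see that $y'$ exists, draw $y',y''$ independently and uniformly from $V$. The route $[y',y'']$ contains a given vertex with probability at most $dN^{1-d}$. With probability at least $1-5/N$ we have $y_1''\ne y_1'$ and $y_i\notin\{y_i',y_i''\}$ for $i=2,3$. In that event the two routes meet only in $y'$. Indeed, another common vertex $u$ has $u_1\ne y_1'$, so it lies on the first leg of $[y,y']$, and $u_2=y_2$, $u_3=y_3$. But a vertex of $[y',y'']$ has at most one coordinate $u_i\notin\{y'_i,y''_i\}$.

Thus, as long as $|Z|+1\le N^{d-1}/(16d)$, the route $[y',y'']$ meets $Z'$ with probability at most $1/8$. By Markov's inequality at most a quarter of all $y'$ violate the new property, while at least half are available by \eqref{inv}. Each round adds at most $dN$ vertices to $Z$, so the adversary survives $\lfloor N^{d-2}/(16d^2)\rfloor$ rounds. If its path is still trivial, it finally appends any nontrivial route avoiding $Z$.

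(ii) We may assume $M:=N^m\ge8$. Apply Lemma \ref{embed} to a uniformly random path that starts at $0$ and visits all $M$ vertices. After fewer than $M/8$ unsuccessful queries, the known arcs divide the vertices into more than $3M/4$ chains. The chains not containing $0$ are in uniformly random order, so the next query hits the end with probability at most $2/M$. Hence $M/8$ queries succeed with probability at most $1/4$.
\end{proof}

\section{The problem, the construction and the complexity bounds}\label{s3}

\subsection{The problem}

We fix $A$, put $F(x)=Ax+q$ and $L=1+\|A\|$, and work under the following assumptions.
\begin{itemize}
\item[(A1)] $C$ is a nonempty closed convex subset of the unit ball, and $\|q\|\le1$.
\item[(A2)] The algorithm knows $A$, $q$ and $\eps\in(0,1]$. It learns about $C$ only through \emph{calls}. In a call it chooses any strongly convex $\Phi:\R^n\to\R$ and receives the exact solution of \eqref{sub}. All other computation is free.
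\end{itemize}
Let $T_A(\eps)$ be the least number of calls with which a deterministic algorithm finds $x\in C$ with $r(x)\le\eps$, for all $C$ and $q$ as in (A1). Define $T^{\rm ran}_A(\eps)$ in the same way for randomized algorithms that succeed with probability at least $1/2$ on each instance. This model allows splitting, linesearches, changes of metric, averaging and restarts.

\subsection{A gradient field with one rotation}

We use variables $u=(w,z)$, where $w\in\R^2$ and $z=(z_0,z')\in\R\times\R^d$, on the boxes
\[
Q=[0,\tfrac32]\times[-\tfrac12,N-\tfrac12]^d,\qquad U=[-2,2]^2\times Q .
\]
Thus $Ju=(Jw,0)$. Let $e_0$ be the direction of $z_0$. We place a grid path system $\Gamma$ in the plane $z_0=1$ and feed it from below by adding the arcs $(j-1)e_0\to je_0$ for all integers $j\le1$. The \emph{neighbourhood} of a lattice point $v\in\mathbb Z^{1+d}$ is the set $\{z:\|z-v\|_\infty<2/3\}$.

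\begin{lem}\label{key}
There are absolute constants $c_0\in(0,1)$ and $K\ge1$ with the following property. To each grid path system $\Gamma$ one can assign a smooth function $H(w,z)$ such that:
\begin{itemize}
\item[(i)] on $U$ we have $|H|\le K(1+\|u\|)$, and each of $\|\nabla H\|$, $\|\nabla^2H\|$, $|H-H_0|$ is at most $K$, where $H_0$ is convex and independent of $\Gamma$;
\item[(ii)] for $z$ in the neighbourhood of $v$, the function $H$ is determined by the arcs at $v$;
\item[(iii)] if $u\in U$ and $R(u;J+\nabla H,U)<c_0$, then $\|z-v\|_\infty\le1/3$ for some end $v$.
\end{itemize}
\end{lem}

\begin{proof}
First, we build a tube around the paths. Fix a smooth convex function $\mu$ with $\mu(t)=\max\{t,0\}$ for $|t|\ge1/4$ and $\mu(t)-\mu(-t)=t$. If a lattice point $v$ has predecessor $v+a$ and successor $v+b$, put
\[
\gamma_v(t)=v+\mu(-t)a+\mu(t)b,\qquad t\in\R .
\]
At an end, define the missing vector by $a+b=0$. The velocity $\gamma_v'$ is a convex combination of $-a$ and $b$. So its norm lies in $[1/\sqrt2,1]$ and its $z_0$-component is nonnegative.

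Each $\gamma_v$ is congruent to a straight line or to one fixed rounded right angle. Hence there is an absolute constant $\rho\in(0,1/24]$ with the following properties. A point $z$ within distance $3\rho$ of $\gamma_v$ has a unique nearest point $\gamma_v(t(z))$. The functions $t(z)$ and
\[
\varrho(z)=\|z-\gamma_v(t(z))\|^2/\rho^2
\]
are smooth there. Moreover, the vector
\[
\nabla t=\frac{\gamma_v'}{\|\gamma_v'\|^2-\langle z-\gamma_v,\gamma_v''\rangle}
\]
is a positive multiple of $\gamma_v'$ of norm at least $1/2$. Note that $\nabla\varrho\perp\nabla t$ and $\|\nabla\varrho\|=2\sqrt\varrho/\rho$.

Fix smooth functions $g_0,g_1,g_2$ on $\R$ as follows. The function $g_0$ is affine on $(-\infty,0]$, has positive derivative on $(-\infty,3)$ and vanishes on $[3,\infty)$. The functions $g_1,g_2$ take values in $[0,1]$. We require $g_1=1$ on $(-\infty,1]$, $g_1=0$ on $[2,\infty)$, $g_2=0$ outside $(2,4)$ and $g_2(3)=1$. Identify $\R^2$ with $\mathbb C$, so that $J$ is multiplication by $i$. In the neighbourhood of $v$ define
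\begin{equation}\label{clock}
\Psi=g_0(\varrho),\qquad \xi=g_1(\varrho)e^{-2\pi i t}+g_2(\varrho)e^{2\pi i t}
\end{equation}
on the tube $\varrho<4$, and put $\Psi=0$, $\xi=0$ elsewhere. If $v$ is isolated, both functions are zero. If $v$ is an end, multiply both by a fixed smooth cutoff in $t$ with values in $[0,1]$. The cutoff vanishes on the side of the missing arc, and equals one for $|t|\ge1/4$ on the other side.

These definitions agree on overlaps. Indeed, the tube has radius at most $1/12$. If a point of the tube of $v$ lies in the neighbourhoods of $v$ and of $v'\ne v$, then $\gamma_v(t)$ is at $\ell_\infty$-distance less than $3/4$ from both. This forces $1/4<|t|<3/4$ and $v'\in\{v+a,v+b\}$. If the arc between $v$ and $v'$ exists, the two curves coincide there and their parameters differ by $1$, which does not affect \eqref{clock}. If it does not exist, both definitions give zero.

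In each neighbourhood, $\Psi$ and $\xi$ are given by one of finitely many fixed smooth functions of
\begin{equation}\label{three}
\langle a,z-v\rangle,\qquad\langle b,z-v\rangle,\qquad\|z-v\|^2,
\end{equation}
and they vanish unless $\|z-v\|\le1$. So they and their first two derivatives are bounded by absolute constants. Also $|\xi|\le1$.

Next, we compute the field $G:=\nabla\Psi+(D\xi)^TJ\xi$. Since $\langle J\xi,d\xi\rangle=\operatorname{Im}(\bar\xi\,d\xi)$ and $g_1g_2=0$, away from the cutoffs we have
\begin{equation}\label{G}
G=g_0'(\varrho)\nabla\varrho+2\pi\big(g_2(\varrho)^2-g_1(\varrho)^2\big)\nabla t
\end{equation}
in the tube, and $G=0$ outside it. The two terms are orthogonal. The first is nonzero for $0<\varrho<3$, and the second is nonzero at $\varrho=0$ and at $\varrho=3$. By compactness of $[0,3]$ there is an absolute $c_1\in(0,1]$ with $\|G\|\ge3c_1$ whenever $\varrho\le3$. Put
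\[
H_0(z)=c_1\big(z_0+\sqrt{1+\|z'\|^2}\big).
\]
This function is convex and $\|\nabla H_0\|\le2c_1$. We claim that
\begin{equation}\label{claim}
R(z;G+\nabla H_0,Q)\ge c_1\rho/2
\end{equation}
if $z\in Q$ is at $\ell_\infty$-distance more than $1/3$ from all ends. Take $\zeta\in\cN_Q(z)$ and put $E=G+\nabla H_0+\zeta$. The tube meets the boundary of $Q$ only in the floor $z_0=0$, where $\nabla t=e_0$ and $\varrho=\|z'\|^2/\rho^2$. There are four cases.
\begin{itemize}
\item If $z_0>0$ and $z$ is in the tube with $\varrho\le3$, then $\zeta=0$ and $\|E\|\ge3c_1-2c_1$.
\item At the other points with $z_0>0$, the vector $G$ is zero or a positive multiple of $\gamma_v'$, and $\zeta_0\ge0$. Hence $E_0\ge c_1$.
\item If $z_0=0$ and $\|z'\|\le\rho$, then $G_0=-2\pi$ and $\zeta_0\le0$. Hence $E_0\le1-2\pi$.
\item If $z_0=0$ and $\|z'\|\ge\rho$, then $\langle G,z\rangle\ge0$, and $\langle\zeta,z\rangle\ge0$ because $0\in Q$. Hence $\langle E,z/\|z\|\rangle\ge c_1\rho/\sqrt{1+\rho^2}$.
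\end{itemize}
This proves \eqref{claim}.

Finally, we obtain $G$ from the fixed rotation. Define
\[
H(w,z)=H_0(z)+\Psi(z)-\langle J\xi(z),w\rangle .
\]
Properties (i) and (ii) follow from the construction. The $w$-part and the $z$-part of $Ju+\nabla H(u)$ are
\[
J(w-\xi)\qquad\text{and}\qquad G+\nabla H_0+(D\xi)^TJ(w-\xi).
\]
Suppose that $\eta:=R(u;J+\nabla H,U)<1$. If $w_1=2$ and $w_2>-2$, then the second component of $J(w-\xi)$ is at least $1$, and that of any normal vector is nonnegative. This is impossible. Rotating by right angles excludes the whole boundary of the square. Therefore $\|w-\xi\|\le\eta$, and
\[
R(z;G+\nabla H_0,Q)\le(1+\|D\xi\|)\,\eta .
\]
Together with \eqref{claim}, this gives (iii) for a small absolute constant $c_0$.
\end{proof}

\begin{rem}
A field of the form $\nabla\Psi+(D\xi)^TJ\xi$ is known in fluid mechanics as a Clebsch representation. Since the clock $t$ enters \eqref{clock} only modulo $1$, it reveals nothing about the distance travelled along the path.
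\end{rem}

\subsection{The complexity analysis}

\begin{thm}\label{lower}
Suppose that $A$ is not symmetric and that $\kappa:=\nu-s-6\ge1$. Then there are $c,\eps_0>0$, depending only on $A$, such that
\[
T_A(\eps)\ge c\,\eps^{-\kappa},\qquad T^{\rm ran}_A(\eps)\ge c\,\eps^{-\kappa/2}\qquad\text{for } 0<\eps\le\eps_0 .
\]
These bounds hold already for $q=0$.
\end{thm}

\begin{proof}
By Lemma \ref{normal} there is $B\in\R^{n\times p}$, with $p=\nu-s$, such that
\begin{equation}\label{B}
B^TAB=F_0:=-I+\omega J,\qquad 0<\omega\le1/(1000K).
\end{equation}
Let $d=p-4=\kappa+2$. Write the points of $\R^p$ as $x=(u,x_p)$ with $u=(w,z)$. For a grid path system $\Gamma$ with function $H$, put $h=1/(4N\sqrt d)$ and
\[
X=hU\times[\tfrac12,2],\qquad\psi(u)=\omega h^2H(u/h),\qquad\varphi(x)=\tfrac12\|x\|^2+\psi(u),
\]
\[
C_\Gamma=\{x\in X:\varphi(x)\le\tfrac12\}.
\]
On $X$ we have $\|u\|\le1/2$. By Lemma \ref{key}(i), each of $|\psi|$, $\|\nabla\psi\|$ and $\|\nabla^2\psi\|$ is at most $10^{-3}$ there. So $\varphi$ is convex on $X$, and $C_\Gamma$ is a compact convex subset of the ball of radius $2$. Moreover, $\varphi<1/2$ when $x_p=1/2$, and $\varphi>1/2$ when $x_p=2$.

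First, we show that an approximate solution reveals an end. Suppose that $R(x;F_0,C_\Gamma)\le\eta:=c_0\omega h/4$. Since Slater's condition holds, there are $\zeta\in\cN_X(x)$ and $\lambda\ge0$, with $\lambda=0$ unless $\varphi(x)=1/2$, such that
\begin{equation}\label{kkt}
\|(\lambda-1)x+\lambda(\nabla\psi(u),0)+\omega Jx+\zeta\|\le\eta .
\end{equation}
If $x_p=1/2$, then $\lambda=0$ and the last component in \eqref{kkt} is at most $-1/2$, a contradiction. Hence $\zeta_p=0$, and the last component gives $|\lambda-1|\le2\eta$. The other components now yield
\[
\omega h\,R(u/h;J+\nabla H,U)\le\eta+2\eta(\|u\|+\|\nabla\psi(u)\|)\le3\eta<c_0\omega h .
\]
By Lemma \ref{key}(iii), rounding $z/h$ produces an end.

Next, we show that a strongly convex program over $C_\Gamma$ can be solved with one query to $\Gamma$. Let $\varphi_0$ be defined like $\varphi$, with $H_0$ in place of $H$. It is $1$-strongly convex and independent of $\Gamma$, and $|\varphi-\varphi_0|\le\chi:=h^2/1000$ on $X$. Given $\Phi$, let $x^*$ be its minimizer over $C_\Gamma$, and let $x^-$ be its minimizer over
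\[
C^-=\{x\in X:\varphi_0(x)\le\tfrac12-\chi\}\subset C_\Gamma .
\]
The point $x^-$ is computed without queries. If $x^*\ne x^-$, then $\Phi$ is smaller at their midpoint than at $x^-$, so the midpoint is not in $C^-$. Therefore
\[
\tfrac12-\chi<\varphi_0\Big(\frac{x^*+x^-}2\Big)\le\tfrac12\big(\tfrac12+\chi\big)+\tfrac12\big(\tfrac12-\chi\big)-\tfrac18\|x^*-x^-\|^2 ,
\]
and $\|x^*-x^-\|<h/10$. Let $v$ be a lattice point of height $0$ or $1$ with $\|z^-/h-v\|_\infty\le1/2$. By Lemma \ref{key}(ii), the arcs at $v$ determine the intersection of $C_\Gamma$ with the ball of radius $h/10$ around $x^-$. Hence they determine $x^*$.

Now take $q=0$ and $C=\beta BC_\Gamma$, where $\beta=1/(2\|B\|)$. Then (A1) holds, and a call for $C$ is a strongly convex program over $C_\Gamma$. If $y=\beta Bx\in C$, then $B^TAy=\beta F_0x$ and $B^T\cN_C(y)\subset\cN_{C_\Gamma}(x)$. So
\[
R(x;F_0,C_\Gamma)\le2\|B\|^2R(y;A,C).
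\]
By Lemma \ref{basic}(i), one more call turns a point of residual at most $\eps$ into a point $y$ with $R(y;A,C)\le L\eps$. Consequently, whenever
\begin{equation}\label{epsN}
\eps\le\frac{c_0\,\omega}{32\,N\sqrt d\,L\,\|B\|^2},
\end{equation}
an algorithm making $T$ calls yields an algorithm that queries an end within $T+2$ queries. Take the largest $N$ satisfying \eqref{epsN} and apply Lemma \ref{query}, noting that $d-2=\kappa$ and $\lfloor(d-1)/2\rfloor\ge\kappa/2$.
\end{proof}

The corresponding upper bounds come from standard methods. Searching a grid in the negative eigenspace is an old idea in quadratic programming; see Vavasis \cite{Va}.

\begin{thm}\label{upper}
For every $A$ we have $T_A(\eps)\le(123L/\eps)^{\nu+2}$. If $A$ is symmetric, then $T_A(\eps)\le(5L/\eps)^2$. Both bounds are attained with projections only.
\end{thm}

\begin{proof}
One projection gives a point $x^0\in C$.

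Let $A$ be symmetric and put $x^{k+1}=P_C(x^k-F(x^k)/L)$. The function $\frac12\langle Ax,x\rangle+\langle q,x\rangle$ lies in $[-L,L]$ on $C$. It decreases by at least $\frac L2\|x^{k+1}-x^k\|^2$ in step $k$. So the shortest of $T$ steps has length at most $2/\sqrt T$. By Lemma \ref{basic}(i), its endpoint has residual at most $4L/\sqrt T$.

In general, let $\Pi$ be the orthogonal projection onto the negative eigenspace of $S$, and let $\eta=\eps/(41L)$. Take an $\eta$-net of the unit ball of that space with at most $(3/\eta)^\nu$ points. For each point $a$ of the net, run $T=\lceil\eta^{-2}\rceil$ extragradient steps from $x^0$,
\[
y^k=P_C(x^k-\lambda F_a(x^k)),\qquad x^{k+1}=P_C(x^k-\lambda F_a(y^k)),
\]
where $F_a(x)=F(x)+2L(\Pi x-a)$ and $\lambda=1/(6L)$. Return the point $y^k$ with the least residual for $F$ among all runs. This takes at most $1+3T(3/\eta)^\nu\le(3/\eta)^{\nu+2}$ calls.

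Let $x^*$ be a solution of $(EP)$, which exists by Brouwer's theorem, and choose $a$ with $\|a-\Pi x^*\|\le\eta$. Since $\langle Av,v\rangle\ge-L\|\Pi v\|^2$, for $y\in C$ we have
\[
\langle F_a(y),y-x^*\rangle\ge L\|\Pi(y-x^*)\|^2-2L\eta\|\Pi(y-x^*)\|\ge\tfrac L2\|\Pi(y-x^*)\|^2-2L\eta^2 .
\]
The map $F_a$ is $3L$-Lipschitz. Summing the inequality of Lemma \ref{basic}(iii) gives
\[
\sum_{k<T}\Big(\tfrac34\|x^k-y^k\|^2+\tfrac16\|\Pi(y^k-x^*)\|^2\Big)\le4+\tfrac23T\eta^2\le6T\eta^2 .
\]
So for some $k$ we have $\|x^k-y^k\|\le3\eta$ and $\|\Pi y^k-a\|\le7\eta$. By Lemma \ref{basic}(i), $r(y^k)\le27L\eta+14L\eta=\eps$.
\end{proof}

\begin{cor}
Put $\alpha(A)=\limsup_{\eps\to0}\log T_A(\eps)/\log(1/\eps)$. If $A$ is symmetric, then $\alpha(A)\le2$. Otherwise
\[
\max\{\nu/2,\ \nu-\tfrac12\operatorname{rank}W\}-6\ \le\ \alpha(A)\ \le\ \nu+2 .
\]
In particular, $\alpha$ is bounded on a family of matrices if and only if $\nu$ is bounded on the nonsymmetric members of the family.
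\end{cor}

\section{Application to a jointly constrained Cournot--Nash model}\label{s4}

Consider $n$ firms with outputs $x_i$ and total output $\sigma=\sum_ix_i$. As in \cite{MDL}, firm $i$ sells at the price $\alpha_i-\delta_i\sigma$, where $\delta_i>0$. Its cost is $\mu_ix_i-\frac12\gamma_ix_i^2$, so that $\gamma_i>0$ describes economies of scale. Its profit is strongly concave in $x_i$ when $\gamma_i<2\delta_i$. The variational equilibria under a joint constraint $x\in C$ are the solutions of $(EP)$ with
\[
A=\operatorname{diag}(\delta_i-\gamma_i)+\delta\mathbf1^T,\qquad q=\mu-\alpha .
\]
With the affine costs of \cite{MDL}, this matrix need not be monotone: take $n=2$ and $\delta=(1,14)$. However, $S$ is then positive definite on $\mathbf1^\perp$, so $\nu\le1$. Theorem \ref{upper} gives $O(\eps^{-3})$ projections for all slopes and all convex joint constraints.

With concave costs the situation changes. For $\theta\in[0,1]$ take $\delta=(2+\theta,2,\dots,2)$ and $\gamma_i=\delta_i+1$. The profits are strongly concave, and
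\[
A_\theta=-I+2\,\mathbf1\mathbf1^T+\theta e_1\mathbf1^T .
\]
We keep the normalization (A1). A translation of $C$ and a suitable choice of $\alpha_i,\mu_i$ make outputs, prices and marginal costs positive on $C$. For $\theta=0$, Theorem \ref{upper} solves the model with $O(n^2/\eps^2)$ projections.

For $\theta>0$ we use an explicit variant of Lemma \ref{normal}. Let $p=\lfloor(n-1)/2\rfloor\ge2$ and $0<\tau\le1/2$. Let $B_\tau$ have the orthogonal columns
\[
b_1=e_3-e_4+\tau e_5,\qquad b_2=e_1-e_2,\qquad b_j=e_{2j}-e_{2j+1}\quad(3\le j\le p).
\]
A direct computation gives
\begin{equation}\label{M}
B_\tau^TA_\theta B_\tau=-M+\omega J,\qquad\omega=\theta\tau/2,\qquad M=2I-\tau^2e_1e_1^T-\omega(e_1e_2^T+e_2e_1^T).
\end{equation}
In each row of $M$, the diagonal entry exceeds the sum of the absolute values of the other entries by at least $1$.

\begin{thm}\label{exp}
There is an absolute constant $c>0$ such that, for $n\ge15$, $0<\theta\le1$ and $\eps\le c\,\theta n^{-3/2}$,
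\[
T^{\rm ran}_{A_\theta}(\eps)\ge2^{n/4-7}-2 .
\]
\end{thm}

\begin{proof}
Take $\tau=1/(1000K)$ and $B=B_\tau M^{-1/2}$. Then \eqref{B} holds with a rotation coefficient in $[\theta\tau/4,\theta\tau/2]$. Also $\|B\|\le3/2$ and $L\le3n$. Hence \eqref{epsN} holds with $N=2$ and $d=p-4$ if $c$ is small. Since $\lfloor(d-1)/2\rfloor\ge n/4-4$, the claim follows from the proof of Theorem \ref{lower} and Lemma \ref{query}(ii).
\end{proof}

The difficulty is not caused by hiding the constraints from the algorithm.

\begin{thm}\label{ppad}
Fix a rational $\theta\in(0,1]$. There is $c>0$ such that the following problem is PPAD-hard. Given $n$, a rational vector $q$ and a polytope $C\subset\R^n$ described by rational linear inequalities and satisfying {\rm(A1)}, find $x\in C$ with $r(x)\le n^{-c}$ for $F(x)=A_\theta x+q$.
\end{thm}

\begin{proof}
We reduce from \textsc{End-of-Line}, the defining complete problem of PPAD \cite{Pa}. There, a Boolean circuit returns the predecessor and the successor of each vertex, if they exist, in a path system on $\{0,1\}^m$, and an end must be found. Below, $\poly$ denotes quantities bounded by a polynomial in the size of this circuit.

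\emph{Step 1: constant depth.} As in \cite{Ru}, we slow the paths down. Let the circuit have $g$ gates, in topological order. Let $a^{(i)}$ be the record consisting of the input $a$ and its first $i$ gate values, with the other gates left blank. Replace each arc $a\to b$ by the chain of states
\[
(a^{(g)},b^{(0)}),\ (a^{(g)},b^{(1)}),\ \dots,\ (a^{(g)},b^{(g)}),\ (a^{(g-1)},b^{(g)}),\ \dots,\ (a^{(0)},b^{(g)}).
\]
Join its last state to the first state of the arc leaving $b$, if there is one. All other strings are isolated. Relabel by an exclusive or, so that the first state of the arc leaving $0$ becomes $0$. Every end of the new system reveals an end of the old one.

A state is validated by checking its filled gates in parallel and reading the outputs of a complete record. A move fills or erases one gate, or reads the neighbouring vertex from a complete record. So the new system is computed by circuits of polynomial size, constant depth and unbounded fan-in. The routes of Lemma \ref{embed}, with $N=2$, flip the differing bits from left to right, and this preserves constant depth. We obtain a grid path system whose arcs at any $v\in\{0,1\}^{1+d}$ are computed in constant depth. Let $H$ be its function from Lemma \ref{key}.

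\emph{Step 2: a smooth network for $H$.} Let $\chi$ be a smooth step with values in $[0,1]$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Boolean OR and NOT are computed by $\chi(\sum_jy_j)$ and $1-y$. We round $z$ twice, at the thresholds $t_1=2/5$ and $t_2=3/5$, using the bits $\chi(50(z_j-t_i)+\frac12)$. These bits are exact when $|z_j-t_i|\ge1/100$. Feed the $i$th rounding into the circuit of Step 1, and its outputs into the formulas in the quantities \eqref{three}. Call the result $H_i$.

Let $\pi\ge0$ be a smooth bump that equals $1$ on $[-\frac1{100},\frac1{100}]$ and vanishes outside $[-\frac1{20},\frac1{20}]$. Put $k_i=\chi(\sum_j\pi(z_j-t_i))$. If $k_i<1$, the $i$th rounding is a lattice point within $\ell_\infty$-distance $3/5$ of $z$, so $H_i=H-H_0$. If $k_1k_2>0$, then two coordinates of $z$ lie in $[0.35,0.65]$. A point of the tube has at most one coordinate farther than $1/4+1/12$ from the integers, so in this case $H-H_0=0$. Therefore, on $U$,
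\[
H=H_0+(1-k_1)H_1+k_1(1-k_2)H_2 .
\]
Thus $H(u)$ is the last component of the unique solution $y(u)$ of a system $y=\Theta(u,y)$ with $\poly$ components, arranged in a bounded number of layers. Each $\Theta_l$ is a function from a fixed finite list, applied to at most five affine forms in $u$ and the earlier layers. The forms have bounded rational coefficients. The listed functions are smooth, and they and their derivatives grow polynomially. With explicit choices of the bump functions, they can be evaluated to inverse polynomial accuracy in polynomial time.

\emph{Step 3: penalization.} Layer by layer, choose integers $Y_l\le\poly$ with $|\Theta_l|\le Y_l-1$ on the box $D=U\times\prod_l[-Y_l,Y_l]$. Let $e$ be the unit vector of the last component of $y$. For $x=(u,y)$ put
\[
\Omega(x)=\langle e,y\rangle+\tfrac12K_1\|y-\Theta(x)\|^2,\qquad\lambda=K_1(y-\Theta(x)).
\]
Then $\nabla_y\Omega=e+(I-D_y\Theta)^T\lambda$ and $\nabla_u\Omega=-(D_u\Theta)^T\lambda$.

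Suppose that $R(x;J+\nabla\Omega,D)\le\eta\le1$, and proceed from the last layer to the first. By induction, $\partial\Omega/\partial y_l-\lambda_l$ is bounded by a polynomial independent of $K_1$. If $y_l=\pm Y_l$, then $\pm\lambda_l\ge K_1$ and the normal component has the same sign. This is impossible when $K_1$ is a large polynomial. So $y_l$ is interior and $|\lambda_l|\le\poly$. As the number of layers is bounded, we obtain
\[
\|y-y(u)\|\le\poly/K_1,\qquad\|\lambda+(I-D_y\Theta)^{-T}e\|\le\poly\cdot\eta .
\]
By the chain rule, $\nabla H(u)$ equals $(D_u\Theta)^T(I-D_y\Theta)^{-T}e$ evaluated at $(u,y(u))$. Hence
\[
\|\nabla_u\Omega(x)-\nabla H(u)\|\le\poly\cdot(\eta+1/K_1),
\]
with a polynomial independent of $K_1$ and $\eta$. We can therefore fix $K_1$ and $1/\eta$, both $\poly$, so that
\begin{equation}\label{pen}
R(x;J+\nabla\Omega,D)\le\eta\quad\Longrightarrow\quad R(u;J+\nabla H,U)<c_0 .
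\end{equation}

\emph{Step 4: the polytope.} Each penalty term in $\Omega$ is a function of at most six linear forms. Adding a $\poly$ multiple of the sum of their squares makes it convex on a box containing their range. Let $\Lambda(x)$ be the sum of all added quadratics. Choose an inverse polynomial rational $\tau$ in \eqref{M} so small that the quadratic form $\frac12\langle Mx,x\rangle-\omega\Lambda(x)$ is diagonally dominant. This form is then a sum of convex quadratics in at most two variables each. Thus
\[
\varphi(x):=\omega\Omega(x)+\tfrac12\langle Mx,x\rangle=\sum_{l=1}^{p_2}\varphi_l(x),
\]
where $p_2\le\poly$ and each $\varphi_l$ is a smooth convex function of at most six linear forms. With $F_0=-M+\omega J$, we have
\[
F_0+\nabla\varphi=\omega(J+\nabla\Omega).
\]

Let $\eta'\le1$ be an inverse polynomial, to be fixed below. Take approximate tangent planes on a grid of dimension at most six. This gives functions $\hat\varphi_l$, each a maximum of $\poly$ rational affine functions, with $|\hat\varphi_l-\varphi_l|\le\eta'$ on $D$. Choose an integer $T\le\poly$ bounding all $|\hat\varphi_l|$ on $D$, and an inverse polynomial rational $\zeta$ with $4\zeta^2T^2\le\eta'$. Define
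\[
\hat C=\{(x,\zeta t):x\in D,\ \hat\varphi_l(x)\le t_l\le T\ \ \forall l\},\qquad
\hat F(x,t')=(F_0x,\ -2t'+\mathbf1/\zeta).
\]
Suppose that $\hat x=(x,\zeta t)\in\hat C$ satisfies
\begin{equation}\label{gap}
\langle\hat F(\hat x),\hat x'-\hat x\rangle\ge-\eta'\qquad\forall\hat x'\in\hat C .
\end{equation}
Testing with $\hat x'=(x',\zeta\hat\varphi_1(x'),\dots,\zeta\hat\varphi_{p_2}(x'))$ gives
\[
\langle F_0x,x'-x\rangle+\varphi(x')-\varphi(x)\ge-(3p_2+1)\eta'\qquad\forall x'\in D .
\]
Let $L_1\le\poly$ be a Lipschitz constant on $D$ for both $\nabla\varphi$ and $F_0+\nabla\varphi$. For $x'=P_D(x-(F_0x+\nabla\varphi(x))/L_1)$, the left side is at most $-\frac12L_1\|x'-x\|^2$. By Lemma \ref{basic}(i), both $\|x'-x\|$ and $R(x';J+\nabla\Omega,D)$ are at most $\poly\cdot\sqrt{\eta'}$, with a polynomial independent of $\eta'$. Fix $\eta'$ so that both are at most $\min\{\eta,1/10\}$. By \eqref{pen} and Lemma \ref{key}(iii), rounding the $z$-part of $x$ produces an end.

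Finally, let $p$ be the number of coordinates of $\hat x$, and let $n=2p+1$. The linear part of $\hat F$ is exactly the matrix \eqref{M} of order $p$. Put
\[
C=\beta B_\tau\hat C,\qquad q=\frac{\beta}{2\zeta}\sum_{j>p-p_2}b_j ,
\]
where the inverse polynomial rational $\beta>0$ is so small that (A1) holds. Then
\[
\big\langle A_\theta\,\beta B_\tau\hat x+q,\ \beta B_\tau(\hat x'-\hat x)\big\rangle=\beta^2\langle\hat F(\hat x),\hat x'-\hat x\rangle .
\]
By Lemma \ref{basic}(ii), a residual of at most $\beta^2\eta'/(L+2)$ implies \eqref{gap}. Since $n$ is polynomially related to the size of the original circuit, this accuracy is at least $n^{-c}$ for a constant $c$.
\end{proof}

\begin{rem}
Theorems \ref{exp} and \ref{ppad} concern variational equilibria, that is, solutions of $(EP)$, which is the problem solved in \cite{MDL}. They make no claim about other generalized Nash equilibria. The hard sets in this paper are not products of strategy sets, and they may have empty interior.
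\end{rem}

\section{Conclusion}\label{s5}

We have determined, up to a factor of two and an additive constant, the exponent of $1/\eps$ in the number of strongly convex subprograms that a deterministic algorithm needs for an affine equilibrium problem with a prescribed matrix. When the skew part has bounded rank, only the additive constant remains. A bounded exponent over all convex sets is possible only for symmetric matrices and for matrices that are monotone up to boundedly many directions. In the Cournot--Nash model with concave costs and joint constraints, changing a single price slope turns a problem solved by polynomially many projections into a PPAD-hard one. The exact exponent remains open, in particular for small $\nu$, for skew parts of large rank, and for randomized algorithms.

\end{document}
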